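# A One-Step Proof of the Leave-One-Out Bound for Kernel Machine Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the bound of Evgeniou, Pérez-Breva, Pontil and Poggio on the leave-one-out error of a voting ensemble of kernel machines. The setting is theirs: the voting weights are fixed and nonnegative, there is no separate threshold, and each training problem determines its optimal function. The proof consists of one substitution, in which the coefficient of the deleted point is put back into the retrained machine. It needs no preliminary lemma or optimality conditions, and it does not distinguish support vectors from other points.

## 1. Introduction

The leave-one-out error of a kernel machine can be bounded without retraining (Vapnik, 1998; Jaakkola & Haussler, 1999; Joachims, 2000; Zhang, 2003). Evgeniou et al. (2000) obtained such a bound for voting combinations of machines, including bagged support vector machines (SVM); see also Evgeniou et al. (2004). Their main result, Theorem 2.3 of the 2000 paper, is derived by averaging a single-machine inequality which they quote without proof. Here we prove the theorem from the definitions.

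Let $(x_j,y_j)$, $j=1,\dots,\ell$, be training points with $y_j=\pm1$. Let $K$ be a symmetric kernel and write $K_{jk}=K(x_j,x_k)$. A vector of coefficients $a$ defines the function

$$f_a(x)=\sum_{j=1}^{\ell}a_jy_jK(x_j,x). \tag{1}$$

A kernel machine returns $f_\alpha$, where $\alpha$ maximizes

$$W(a)=\sum_{j=1}^{\ell}S(a_j)-\frac12\sum_{j,k=1}^{\ell}a_ja_ky_jy_kK_{jk}\qquad\text{subject to } 0\le a_j\le C_j. \tag{2}$$

Here $S$ is a real-valued cost function, with $S(a)=a$ for SVM. We take $C_j=C$ for the points the machine uses and $C_j=0$ for the rest, so (2) also describes training on a fixed subsample. Any threshold is part of the kernel. Maxima are assumed to be attained, as they are when $S$ is continuous and $C$ is finite.

Evgeniou et al. (2000) state their theorem for *the* optimal solution of each machine. We need only the following part of that convention. Call a machine *well defined* if all maximizers of (2) give the same outputs at the training points. The coefficients need not be unique. Every machine with concave $S$ and positive semidefinite $K$ is well defined; the standard verification is recalled in Section 3.

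Section 2 contains the whole proof. Section 3 discusses ties and sampling with replacement. Section 4 compares the proof with earlier ones, the closest being that of Jaakkola and Haussler (1999), from which we take the splitting of the objective.

## 2. Cross-Validation Error of Kernel Machine Ensembles

Let $W_i$ be the objective (2) with every term involving the index $i$ deleted. Retraining without point $i$ means maximizing $W_i$ over the remaining coefficients, under their original constraints. The cross-validation (leave-one-out) error $\mathcal L$ counts the indices $i$ for which the classifier retrained without point $i$ errs on that point.

Let $\theta(z)=1$ for $z\ge0$ and $\theta(z)=0$ otherwise. For a single machine, Jaakkola and Haussler (1999) showed that

$$\mathcal L\le\sum_{i=1}^{\ell}\theta\big(\alpha_iK_{ii}-y_if_\alpha(x_i)\big).$$

We do not use this result. It is the case $T=1$ of the theorem below.

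Now take $T$ machines, each with its own kernel $K^{(t)}$, cost function, constant $C$ and subsample, all fixed in advance. Machine $t$ has optimal coefficients $\alpha^{(t)}$ and function $f^{(t)}$. It returns $f_i^{(t)}$ when retrained without point $i$. For voting weights $c_t$, put

$$F=\sum_{t=1}^Tc_tf^{(t)},\qquad F_i=\sum_{t=1}^Tc_tf_i^{(t)},\qquad \mathcal L=\sum_{i=1}^{\ell}\theta\big(-y_iF_i(x_i)\big).$$

**Theorem 2.1** (Evgeniou et al., 2000, Theorem 2.3) *For any ensemble of well-defined kernel machines with fixed weights $c_t\ge0$,*

$$\mathcal L\le\sum_{i=1}^{\ell}\theta\Big(\sum_{t=1}^Tc_t\alpha_i^{(t)}K_{ii}^{(t)}-y_iF(x_i)\Big). \tag{3}$$

**Proof:** Fix a point $i$ and a machine $t$, and omit the superscript. Collecting the terms of (2) that involve $i$ gives

$$W(a)=W_i(a)-a_i\,y_if_a(x_i)+\Big[S(a_i)+\tfrac12a_i^2K_{ii}\Big]. \tag{4}$$

Let $\beta$ consist of the retrained coefficients, with $\beta_i=\alpha_i$ put back in the empty position. This vector is feasible for (2).

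Suppose that $y_if_\beta(x_i)<y_if_\alpha(x_i)$. Then replacing $\alpha$ by $\beta$ lowers none of the three terms of (4): the first because $\beta$ maximizes $W_i$, the second because $\beta_i=\alpha_i\ge0$, and the third because it is unchanged. So $\beta$ also maximizes $W$, yet has a different output at $x_i$. This is impossible for a well-defined machine.

Thus $y_if_\beta(x_i)\ge y_if_\alpha(x_i)$, which reads

$$y_if_i^{(t)}(x_i)+\alpha_i^{(t)}K_{ii}^{(t)}\ge y_if^{(t)}(x_i). \tag{5}$$

Summing with weights $c_t$ gives $-y_iF_i(x_i)\le\sum_tc_t\alpha_i^{(t)}K_{ii}^{(t)}-y_iF(x_i)$. Apply $\theta$ and sum over $i$. ∎

Only the monotonicity of $\theta$ was used. The bound therefore also holds with the convention $\theta(0)=0$, or with any other nondecreasing function on both sides. Retraining may return any maximizer of $W_i$.

The geometric form of the bound follows as in the original paper. For $\delta>0$, let $N_\delta$ be the set of indices with $y_iF(x_i)\ge\delta$, and let $EE_\delta$ be the number of other indices. Let $D_{t(\delta)}^2$ be the largest $K_{ii}^{(t)}$ over $i\in N_\delta$ with $\alpha_i^{(t)}\ne0$, or zero if there is no such $i$.

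**Corollary 2.1** (Evgeniou et al., 2000) *In the setting of Theorem 2.1, with positive semidefinite kernels, every $\delta>0$ satisfies*

$$\mathcal L\le EE_\delta+\frac1\delta\sum_{t=1}^Tc_tD_{t(\delta)}^2\sum_{i\in N_\delta}\alpha_i^{(t)}.$$

**Proof:** Put $A_i=\sum_tc_t\alpha_i^{(t)}K_{ii}^{(t)}\ge0$. An index in $N_\delta$ contributes to (3) only if $A_i\ge\delta$, so it contributes at most $A_i/\delta\le\delta^{-1}\sum_tc_t\alpha_i^{(t)}D_{t(\delta)}^2$. Every other index contributes at most 1. ∎

## 3. Other Machines and Ensembles

The remarks of this section describe the scope of the theorem. None of them is used in its proof.

**The usual machines are well defined.** Let $S$ be concave and $K$ positive semidefinite, and put $Q_{jk}=y_jy_kK_{jk}$. If $\alpha$ and $\alpha'$ both maximize (2) and $d=\alpha-\alpha'$, then

$$W\Big(\frac{\alpha+\alpha'}2\Big)\ge\max W+\frac18d^{\top}Qd.$$

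Since $Q$ is positive semidefinite, $d^{\top}Qd=0$ and hence $Qd=0$. The $j$th entry of $Qd$ is $y_j(f_\alpha(x_j)-f_{\alpha'}(x_j))$, so the outputs agree.

**Some convention about ties is necessary.** Take one machine with $c_1=1$, $\ell=2$, $y_1=y_2=1$, $K\equiv1$, $C=1$ and $S(a)=a^2/2$. Then $W(a)=-a_1a_2$, so $\alpha=(0,1)$ is optimal. The right side of (3) is $\theta(-1)+\theta(0)=1$. Both reduced objectives vanish identically, so retraining may return the zero function each time, giving $\mathcal L=2$. Thus (3) can fail if machines choose arbitrarily among different optimal functions.

**A consistent choice suffices.** Let $S$ be any continuous function, $C$ finite and $K$ any symmetric kernel. Suppose training and retraining return the lexicographically first maximizer, which exists by compactness. Then (3) holds even if the machines are not well defined.

Indeed, if (5) failed, the proof above would show that no term of (4) decreases from $\alpha$ to $\beta$. As $\alpha$ is optimal, no term increases either. Both vectors then maximize both $W$ and $W_i$. The rule for $W$ gives $\alpha\le\beta$ lexicographically. The rule for $W_i$, with $\alpha_i=\beta_i$, gives $\beta\le\alpha$. Hence $\alpha=\beta$, a contradiction.

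**Sampling with replacement.** A fixed subsample may contain several copies of point $i$, all of which are deleted in retraining. Identity (4) still holds if $a_i$ denotes the total coefficient of the copies and $S(a_i)$ is replaced by the sum of their costs. Put back the coefficient of every copy when forming $\beta$. The same proof gives (3), with $\alpha_i^{(t)}$ the total coefficient of point $i$ in machine $t$.

## 4. The Present Proof versus Earlier Proofs

The passage from (5) to the ensemble is that of Evgeniou et al. (2000). The work lies in (5), for which we know three earlier approaches.

The first bounds the change in the optimal value from above and below. It uses the optimality conditions and extends the retrained solution by a free coefficient, which is then optimized. This is the classical method for SVM (Vapnik, 1998; Joachims, 2000), and Raginsky and Recht (2026) give a recent account for the hard margin case. The idea of extending the retrained solution comes from there. By inserting $\alpha_i$ itself, we make the bracket in (4) cancel and leave nothing to estimate or optimize.

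The second bounds the change in the solution in the kernel norm, using convexity and first-order conditions, and then evaluates at $x_i$ (Zhang, 2003). It gives more information than (5), but needs more tools.

The third, and the simplest known to us, is that of Jaakkola and Haussler (1999). It freezes the $i$th coefficient, splits the objective as in (4), and combines two optimality inequalities, in the manner familiar from monotone comparative statics (Topkis, 1978). In our notation the outcome is

$$\alpha_i\,y_i\big(f_\beta(x_i)-f_\alpha(x_i)\big)\ge0. \tag{6}$$

A complete proof along these lines has two branches:

a. If $\alpha_i>0$, derive (6) and divide by $\alpha_i$.

b. If $\alpha_i=0$, (6) says nothing. Show instead that an optimal solution of one of the two training problems is optimal for the other, and use uniqueness of the optimal function.

The lemma quoted by Evgeniou et al. (2000) is stated for branch (a), and branch (b) is left implicit. It cannot be omitted, since a point may be a support vector of some machines and not of others. It also cannot be deduced from (6): in the example of Section 3, (6) holds at both points, and the bound fails because of the point with $\alpha_i=0$.

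Our observation is that the reasoning required anyway for branch (b) proves the general case, once the empty position is filled with $\alpha_i$ instead of zero. Inequality (6), the division and the case distinction then disappear. The ingredients are known and the earlier proof was already short. The simplification is the removal of one of its two branches.

## 5. Conclusions

We have proved the leave-one-out bound for ensembles of well-defined kernel machines with fixed nonnegative weights, directly from the training problem. To summarize:

1. One identity and one substitution give the bound, for zero and nonzero coefficients alike.

2. Concavity of the cost and positivity of the kernel matter only as a sufficient condition for the machines to be well defined.

3. Without that property the bound can fail. For continuous costs and finite $C$, lexicographic tie-breaking restores it.

Like the original theorem, the proof does not cover an unregularized threshold or learned voting weights. In the first case an equality constraint can make $\beta$ infeasible. In the second the weights change when a point is deleted.
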